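\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}

\title{Optimal exponents for the transmission of convex concentration to fixed points and convex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lipschitz concentration passes from a data matrix to the solution of a contractive equation at the cost of a constant factor. We determine what remains of this principle when the matrix only satisfies Talagrand's convex concentration, with no independence assumption. Let $A$ be convexly concentrated with observable diameter $\sigma$ and spectral norm at most one. Let $\phi$ be deterministic and $\lambda$-Lipschitz, with $\lambda<1$ and $\phi(0)$ bounded. The solution to $Y=\phi(AY)$ is then Lipschitz concentrated, in any dimension, with observable diameter $\sigma^\theta$ for every $\theta<\frac1\pi\arccos\lambda$. This fails for every $\theta>\frac1\pi\arccos\lambda$. For a smooth convex loss of $A^Ty$ with a strongly convex penalty and condition number $\kappa$, the critical exponent is $\frac1\pi\arcsin\kappa^{-1/2}$ for the minimizer and twice as much for the optimal value. The value of a convex--concave game on bounded sets with coupling $y^TAw$ has worst-case fluctuations of order $1/\log(1/\sigma)$. The lower bounds hold for affine equations and quadratic or bilinear problems, in dimension about $n$, with $\sigma=n^{-1/2}$ up to logarithmic factors.
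\end{abstract}

\end{frontmatter}
\tableofcontents

\section*{Introduction}

Many estimators are known only through an equation or a minimization problem that involves the data. \citet{L20} proposed a short route to their concentration: rewrite the problem as a fixed point equation for a random contraction of ratio $\lambda$. If the contraction is concentrated with observable diameter $\sigma$, its fixed point is concentrated with observable diameter $\sigma/(1-\lambda)$. No independence is needed at this stage. Later studies of empirical risk minimizers start from the same hypothesis on the data \citep{Y26}, or from a Poincar\'e inequality for independent columns \citep{L26}.

These hypotheses ask that \emph{all} Lipschitz functionals of the data concentrate, which rules out the simplest discrete distributions. On $\{-1,1\}^n$, the Euclidean distance to the set of points with nonpositive sum fluctuates on the scale $n^{1/4}$. Such data satisfy instead \emph{convex concentration}, where only convex Lipschitz functionals are tested. This property holds for independent bounded entries and for sampling without replacement \citep{T95}, and for bounded processes with sufficiently fast uniform mixing \citep{S00}. It is preserved by affine maps but not by Lipschitz maps, so the argument above breaks down.

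The known ways around this obstacle use the algebraic form of the functional. They cover linear spectral statistics \citep{GZ00}, traces of polynomials \citep{MS12} and quadratic forms \citep{A15}. The closest work to ours is \citet{L22}, which expands resolvents, and more generally solutions of affine equations, in power series. For convexly concentrated matrices with independent columns, it controls the observations $\mathrm{Tr}(MQ)$ of the resolvent $Q$ for $\|M\|\le1$. We know of no result on non-affine equations under convex concentration alone.

We show that convex concentration of the matrix does imply Lipschitz concentration of the solution, provided the matrix enters the equation through matrix--vector products. The contraction ratio now acts on the \emph{exponent}: an observable diameter $\sigma$ becomes
\begin{align*}
\sigma^{\frac1\pi\arccos\lambda-o(1)},
\end{align*}
and this exponent cannot be increased. For a regularized learning problem, the worst-case polynomial rate of concentration thus depends on the amount of regularization. Optimality refers to the whole class of convexly concentrated matrices. Our extremal examples have dependent entries, and we claim no optimality within particular subclasses.

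The upper bounds rest on two steps. Convex concentration produces a Markov chain that goes back and forth between any two large sets of matrices while remaining almost a martingale. We then measure functions of this chain with a fractional power of its generator. Lipschitz maps act on the resulting energy with their Lipschitz constant, and multiplication by the matrix acts with an explicit trigonometric constant. The lower bounds come from comparing periodic and antiperiodic holomorphic functions on a strip.

Several ingredients have antecedents. The link between convex concentration and barycenters underlies weak transport inequalities \citep{GRST17}, and sets that lie close to each other's convex hull appear in the study of differences of convex functions \citep{C98}. The sectoriality of fractional powers is due to \citet{K61}, and its use to obtain a trigonometric constant is in the spirit of \citet{P72}. The order between matrices used in Section~\ref{sec:lower} is that of Hilbert couples \citep{Am03}, and is close to the dilation order of \citet{DK19}. We prove the statements of this kind that we need.

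\section{Main results}

\subsection{Theoretical results}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\M_{p,n}$ for the real $p\times n$ matrices. Following \citet{L20,L22}, the notation $Z\propto\mathcal E_q(\sigma)$ means that for every $1$-Lipschitz functional $f$ there is $m_f\in\R$ such that
\begin{align}\label{eq:def}
\forall t>0:\quad \PP(|f(Z)-m_f|\ge t)\le Ce^{-c(t/\sigma)^q}.
\end{align}
Here matrices carry the Frobenius norm. We write $Z\propto_c\mathcal E_q(\sigma)$ when \eqref{eq:def} is only required for convex $f$, and $Z\in\mathcal E_q(\sigma)$ when it is only required for linear $f$. The constants $C,c>0$ and the bounds $O(1)$ never depend on the dimensions or on $\sigma$. In conclusions they may depend on the constants of the hypotheses and on the fixed parameters $q,\lambda,\beta,\theta$.

Our only probabilistic hypothesis is the following.

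\begin{assumption}\label{ass}
The random matrix $A$ satisfies $A\propto_c\mathcal E_q(\sigma)$, and the event $\mathcal A\equiv\{\|A\|\le1\}$ has probability at least $1/2$.
\end{assumption}

\begin{theorem}[Contractive equations]\label{th:fixed}
Let $A\in\M_{n,p}$ satisfy Assumption~\ref{ass}. Let $\phi:\R^n\to\R^p$ be deterministic and $\lambda$-Lipschitz, with $\lambda\in(0,1)$ and $\|\phi(0)\|\le O(1)$. On $\mathcal A$, let $Y$ be the solution to $Y=\phi(AY)$. For every
\begin{align*}
0<\theta<\theta_\lambda\equiv\frac1\pi\arccos\lambda,
\end{align*}
we have
\begin{align*}
(Y,AY)\ |\ \mathcal A\ \propto\ \mathcal E_{q/\theta}(\sigma^\theta).
\end{align*}
If moreover $\phi$ is differentiable and $d\phi$ is $O(1)$-Lipschitz for the spectral norm, then $Y\,|\,\mathcal A\in\mathcal E_{q/(2\theta)}(\sigma^{2\theta})$.
\end{theorem}

In the next statement neither the loss nor the penalty has to be separable. The penalty may be non-smooth and may encode constraints.

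\begin{theorem}[Strongly convex problems]\label{th:convex}
Let $A\in\M_{p,n}$ satisfy Assumption~\ref{ass}. Let $\rho:\R^p\to\R\cup\{+\infty\}$ be proper, closed and $1$-strongly convex, with a minimizer of norm $O(1)$. Let $H:\R^n\to\R$ be convex with a $\beta$-Lipschitz gradient, where $\beta>0$ and $\|\nabla H(0)\|\le O(1)$. Both functions are deterministic. Denote by $Y$ the solution and by $V$ the optimal value of
\begin{align*}
\text{Minimize}\quad \rho(y)+H(A^Ty),\qquad y\in\R^p .
\end{align*}
Set $\kappa\equiv1+\beta$. For every $0<\theta<\vartheta_\kappa\equiv\frac1\pi\arcsin\kappa^{-1/2}$,
\begin{align*}
(Y,A^TY)\ |\ \mathcal A\ \propto\ \mathcal E_{q/\theta}(\sigma^\theta)
\qquad\text{and}\qquad
V\ |\ \mathcal A\ \in\ \mathcal E_{q/(2\theta)}(\sigma^{2\theta}).
\end{align*}
\end{theorem}

The exponent vanishes as $\kappa\to\infty$, but the optimal value still concentrates without smoothness or strong convexity.

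\begin{theorem}[Convex--concave games]\label{th:game}
Let $A\in\M_{p,n}$ satisfy Assumption~\ref{ass}. Let $\mathcal Y,\mathcal W$ be nonempty compact convex subsets of the unit balls of $\R^p$ and $\R^n$, and let $\psi$ be continuous and convex--concave on $\mathcal Y\times\mathcal W$, all three being deterministic. Set
\begin{align*}
V\equiv\min_{y\in\mathcal Y}\max_{w\in\mathcal W}\ y^TAw+\psi(y,w),
\end{align*}
and let $m$ be a median of $V$ given $\mathcal A$. Then
\begin{align*}
\forall t>0:\quad\PP(|V-m|\ge t\ |\ \mathcal A)\le 8\exp\big(-c\,e^{-C/t}\sigma^{-q}\big).
\end{align*}
In particular $\E[|V-m|\ |\ \mathcal A]\le C/\log(1/\sigma)$ for $\sigma\le1/2$.
\end{theorem}

To state the converse, say that a real random variable $\xi$ has \emph{spread} $\delta$ if $\PP(|\xi-m|\ge\delta)\ge1/3$ for every $m\in\R$.

\begin{theorem}[Optimality]\label{th:lower}
Fix $\lambda\in(0,1)$ and $\beta>0$. There is a constant $C$ such that, for every large even $n$, each of the following statements holds for some random matrix $A$ with at most $n+2$ rows and columns, satisfying $\|A\|\le1$ and $A\propto_c\mathcal E_2(n^{-1/2}\log^Cn)$.
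\begin{enumerate}
\item[(i)] In Theorem~\ref{th:fixed}, for some affine $\phi$ and some $1$-Lipschitz $f$, the variable $f(Y)$ has spread $n^{-\theta_\lambda/2}\log^{-C}n$.
\item[(ii)] In Theorem~\ref{th:fixed}, for some affine $\phi$, a coordinate of $Y$ has spread $n^{-\theta_\lambda}\log^{-C}n$.
\item[(iii)] In Theorem~\ref{th:convex}, for $\rho=\frac12\|\cdot\|^2$, some quadratic $H$ and some $1$-Lipschitz $f$, the variable $f(Y)$ has spread $n^{-\vartheta_\kappa/2}\log^{-C}n$.
\item[(iv)] In Theorem~\ref{th:convex}, for the same $\rho$ and $H$, the value $V$ has spread $n^{-\vartheta_\kappa}\log^{-C}n$.
\item[(v)] In Theorem~\ref{th:game}, for $\psi=0$ and some $\mathcal Y,\mathcal W$, the value $V$ has spread $1/(C\log n)$.
\item[(vi)] The value of the non-convex problem $\min_{\|y\|=1}\|Ay\|$ equals $0$ or $1$, each with probability $1/2$.
\end{enumerate}
\end{theorem}

Thus none of the four observable diameters in Theorems~\ref{th:fixed} and~\ref{th:convex} remains valid above the critical exponent. The order $1/\log(1/\sigma)$ is exact, and without convexity of the problem there may be no concentration at all.

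\subsection{Application to penalized logistic regression}

Let $X=(x_1,\ldots,x_n)\in\M_{p,n}$ collect feature vectors multiplied by their labels. Assume that $X\propto_c\mathcal E_2(1)$, and that the event $\mathcal A=\{\|X\|\le\nu\sqrt n\}$ has probability at least $1/2$ for a constant $\nu$. The samples may be discrete and dependent. Given a constant $\mu>0$ and a closed convex function $R\ge0$ with $R(0)=0$, such as an $\ell^1$ penalty, consider
\begin{align*}
\text{Minimize}\quad\frac1n\sum_{i=1}^n\log(1+e^{-x_i^Ty})+\frac\mu2\|y\|^2+R(y).
\end{align*}
After division by $\mu$, Theorem~\ref{th:convex} applies with $A=X/(\nu\sqrt n)$ and $\beta=\nu^2/(4\mu)$. For every $0<\theta<\frac1\pi\arctan(2\sqrt\mu/\nu)$,
\begin{align*}
\Big(Y,\frac{X^TY}{\sqrt n}\Big)\ \Big|\ \mathcal A\ \propto\ \mathcal E_{2/\theta}(n^{-\theta/2}),
\qquad V\ |\ \mathcal A\ \in\ \mathcal E_{1/\theta}(n^{-\theta}).
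\end{align*}
The first relation covers every empirical average of a Lipschitz function of the training scores. It also covers the test loss, for any test vector $x$ with $\|\E[xx^T]\|\le O(1)$.

\section{Convex concentration and Markov chains}

\subsection{Chains that alternate between two sets}

Let $\mathbb B$ be the unit ball of the spectral norm.

\begin{definition}
A \emph{$\tau$-chain} is a stationary Markov chain $(A_k)_{k\ge0}$ on a finite set $\Omega\subset\mathbb B$, giving positive probability to each state, such that
\begin{align*}
\|\E[A_1\,|\,A_0]-A_0\|\le\tau .
\end{align*}
It \emph{splits} a function $g:\mathbb B\to\R$ \emph{by} $t>0$ if there is a partition $\Omega=S\cup T$ such that every step goes from one part to the other and $\min_Tg-\max_Sg\ge t$.
\end{definition}

For a function $u$ on $\Omega$ we abbreviate $u_k\equiv u(A_k)$. A chain that splits $g$ by $t$ gives mass $1/2$ to $S$, so
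\begin{align}\label{eq:split}
t^2\le\E[(g_1-g_0)^2]\qquad\text{and}\qquad t\le2\,\E[\mathbf 1_{A_0\in S}(g_1-g_0)].
\end{align}

\begin{lemma}\label{lem:chain}
Under Assumption~\ref{ass}, let $g:\mathbb B\to\R$ be continuous and let $m$ be a median of $g(A)$ given $\mathcal A$. If no $\tau$-chain with $\tau<\omega$ splits $g$ by $t$, then
\begin{align*}
\PP(|g(A)-m|\ge t\ |\ \mathcal A)\le8e^{-c(\omega/\sigma)^q}.
\end{align*}
\end{lemma}

\begin{proof}
Consider the compact sets $S_0=\{g\le m\}$ and $T_0=\{g\ge m+t\}$ in $\mathbb B$, and suppose that $\alpha\equiv\PP(A\in T_0)>0$. We also have $\PP(A\in S_0)\ge\alpha$. Set $\tau=C\sigma\log^{1/q}(2/\alpha)$, with $C$ so large that the bound in \eqref{eq:def} at $\tau/4$ is less than $\alpha/2$.

Let $\mathcal K$ be convex and compact with $\PP(A\in\mathcal K)\ge\alpha/2$. The distance $f$ to $\mathcal K$ in spectral norm is convex and $1$-Lipschitz. The event $\{|f(A)-m_f|<\tau/4\}$ meets $\{f(A)=0\}$, so $f(A)\le\tau/2$ with probability at least $1-\alpha/2$. Now define
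\begin{align*}
S_{j+1}&=\{a\in S_0:\ \dist(a,\conv T_j)\le\tau/2\},\\
T_{j+1}&=\{a\in T_0:\ \dist(a,\conv S_j)\le\tau/2\}.
\end{align*}
By induction, these compact sets decrease with $j$ and have probability at least $\alpha/2$. They converge in Hausdorff distance to their nonempty intersections $S_\infty$ and $T_\infty$. Each of these lies within $\tau/2$ of the convex hull of the other.

Choose finite $\tau/2$-nets $S\subset S_\infty$ and $T\subset T_\infty$. Each point of one net is within $\tau$ of a convex combination of points of the other. Use the coefficients as transition probabilities, and restrict to the support of a stationary distribution. This is a $\tau$-chain that splits $g$ by $t$. Hence $\tau\ge\omega$, which means $\alpha\le2e^{-c(\omega/\sigma)^q}$. The lower tail is treated in the same way, and $\PP(\mathcal A)\ge1/2$. \qed
\end{proof}

\subsection{A fractional energy}

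Fix a $\tau$-chain and parameters $s\in(0,1)$ and $\varepsilon$, with $0<\tau\le\varepsilon\le1$. Set
\begin{align*}
r\equiv1-\frac\tau{2\varepsilon},\qquad\text{so that}\qquad r\ge\frac12\quad\text{and}\quad r^2\Big(1+\frac\tau\varepsilon\Big)<1 .
\end{align*}
Vector-valued functions on $\Omega$, possibly complex, carry the inner product $\langle u,v\rangle=\E[u_0^*v_0]$. Let $Qu(a)\equiv\E[u_0\,|\,A_1=a]$ be the transition operator of the reversed chain. In the expansion $(1-z)^s=1-\sum_{k\ge1}c_kz^k$, the coefficients are positive, their sum is one, and $c_1=s$. Define
\begin{align*}
M\equiv(I-rQ)^s=(1-r)^sI+\sum_{k\ge1}c_kr^k(I-Q^k).
\end{align*}
On real functions, the symmetric part of $M$ gives the inner product
\begin{align}\label{eq:energy}
[u,v]\equiv(1-r)^s\,\E[u_0^Tv_0]+\frac12\sum_{k\ge1}c_kr^k\,\E[(u_k-u_0)^T(v_k-v_0)].
\end{align}
We write $\en u^2\equiv[u,u]=\langle u,Mu\rangle$. Keeping the term $k=1$, we get
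\begin{align}\label{eq:step}
\E\|u_1-u_0\|^2\le\frac4s\en u^2 .
\end{align}
If $\|u(a)-u(a')\|\le\sum_j\lambda_j\|v^j(a)-v^j(a')\|$ for all $a,a'\in\Omega$, Minkowski's inequality gives
\begin{align}\label{eq:lip}
\en u\le(1-r)^{s/2}\max_\Omega\|u\|+\sum_j\lambda_j\en{v^j}.
\end{align}

Call a real matrix-valued function $D$ on $\Omega$ \emph{admissible} if $\|D\|\le1$ everywhere and $\|\E[D_1\,|\,A_0]-D_0\|\le\tau$. The state of the chain and its transpose, which we denote by $A$ and $A^T$, are admissible. An admissible function may change by a matrix of norm of order one at every step. Multiplication by it is nevertheless bounded for our energy.

\begin{proposition}\label{pro:key}
For every admissible $D$ and every real function $y$ on $\Omega$,
\begin{align*}
\en{Dy}\le\frac{1+\varepsilon}{\cos(\pi s/2)}\,\en y .
\end{align*}
\end{proposition}

\begin{proof}
Consider the symmetric matrix function
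\begin{align*}
N\equiv\frac1{1+\varepsilon}\begin{pmatrix}0&D\\D^T&0\end{pmatrix}.
\end{align*}
It is enough to show $\en{Ny}\le\en y/\cos(\pi s/2)$ for all real $y$.

Let $B$ be either $I+N$ or $I-N$. Since $B\ge\frac\varepsilon{1+\varepsilon}I$ and $\|\E[B_1|A_0]-B_0\|\le\frac\tau{1+\varepsilon}$, we have $\E[B_1|A_0]\le(1+\tau/\varepsilon)B_0$. For any complex function $y$, Jensen's inequality given $A_1$ yields
\begin{align*}
\langle Qy,BQy\rangle\le\E[y_0^*B_1y_0]\le\Big(1+\frac\tau\varepsilon\Big)\langle y,By\rangle .
\end{align*}
Thus $rQ$ is a strict contraction for the inner product $\langle u,v\rangle_B=\langle u,Bv\rangle$.

Put $\gamma=\pi(1-s)/2$. The two functions $F(z)=e^{\pm i\gamma}(1-z)^s$ have nonnegative real part on the closed unit disc, and
\begin{align*}
F(rQ)=i\,\mathrm{Im}F(0)\,I+\int_0^{2\pi}(I+e^{-it}rQ)(I-e^{-it}rQ)^{-1}\re F(e^{it})\,\frac{dt}{2\pi}.
\end{align*}
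For a strict contraction $R$ and $v=(I-R)^{-1}y$, one has
\begin{align*}
\re\langle y,(I+R)(I-R)^{-1}y\rangle_B=\langle v,v\rangle_B-\langle Rv,Rv\rangle_B\ge0 .
\end{align*}
It follows that $\re\big(e^{\pm i\gamma}\langle y,BMy\rangle\big)\ge0$ for both signs and both choices of $B$.

Write $\re X=(X+X^*)/2$, the adjoint being taken for $\langle\cdot,\cdot\rangle$. Set $\Sigma_\pm=\re(e^{\pm i\gamma}M)$ and $\Gamma_\pm=\re(e^{\pm i\gamma}NM)$. We have shown that $-\Sigma_\pm\le\Gamma_\pm\le\Sigma_\pm$, whence
\begin{align*}
|\langle y,\Gamma_\pm u\rangle|\le\langle y,\Sigma_\pm y\rangle^{1/2}\langle u,\Sigma_\pm u\rangle^{1/2}.
\end{align*}
Moreover,
\begin{align*}
e^{i\gamma}\Gamma_+-e^{-i\gamma}\Gamma_-=i\sin(2\gamma)\,NM
\qquad\text{and}\qquad
\Sigma_++\Sigma_-=2\cos\gamma\ \re M .
\end{align*}
For real $y$ and $u$, the Cauchy--Schwarz inequality therefore gives
\begin{align*}
|\langle y,NMu\rangle|\le\frac{2\cos\gamma}{\sin2\gamma}\,\en y\,\en u=\frac{\en y\,\en u}{\cos(\pi s/2)} .
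\end{align*}
For $u=Ny$, the left-hand side is $\en{Ny}^2$. \qed
\end{proof}

\section{Concentration of fixed points, minimizers and optimal values}

\subsection{Contractive equations}

Fix $0<\theta<\theta_\lambda$. Take $s=2\theta$ and a constant $\varepsilon\in(0,1]$ such that
\begin{align*}
\varrho\equiv\frac{\lambda(1+\varepsilon)}{\cos\pi\theta}<1 .
\end{align*}
By Lemma~\ref{lem:chain}, we have to prove $t\le C\tau^\theta$ (or $t\le C\tau^{2\theta}$) whenever a $\tau$-chain splits the relevant observation $g$ by $t$. The fixed point is a continuous function on $\mathbb B$, of norm at most $\|\phi(0)\|/(1-\lambda)$. All our observations are thus continuous with oscillation $O(1)$, and we may assume $\tau\le\varepsilon$.

\begin{lemma}\label{lem:fixed}
If $D$ is admissible and $z=\phi(Dz)$ on $\Omega$, then $\en z+\en{Dz}\le C\tau^\theta$.
\end{lemma}

\begin{proof}
By \eqref{eq:lip} and Proposition~\ref{pro:key},
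\begin{align*}
\en z\le C\tau^\theta+\lambda\en{Dz}\le C\tau^\theta+\varrho\en z .
\end{align*}
This bounds $\en z$, and Proposition~\ref{pro:key} then bounds $\en{Dz}$. \qed
\end{proof}

The next lemma is the reason why some exponents double.

\begin{lemma}\label{lem:cross}
Let $x,y$ be functions on $\Omega$, bounded by $O(1)$, with $\en x,\en y\le C\tau^\theta$. For every $S\subset\Omega$,
\begin{align*}
\E[\mathbf 1_{A_0\in S}\ x_0^T(A_1-A_0)y_1]\le C'\tau^{2\theta}.
\end{align*}
\end{lemma}

\begin{proof}
Let $\Delta=A_1-A_0$, and write $x_0^T\Delta y_1=x_0^T\Delta y_0+(\Delta^Tx_0)^T(y_1-y_0)$. Given $A_0$, the first term has expectation $O(\tau)$, and $\tau\le\tau^{2\theta}$. For the second term, note that
\begin{align*}
\Delta^Tx_0=(A^Tx)_1-(A^Tx)_0-A_1^T(x_1-x_0).
\end{align*}
By \eqref{eq:step} and Proposition~\ref{pro:key}, both $\Delta^Tx_0$ and $y_1-y_0$ have $L^2$ norm $O(\tau^\theta)$. \qed
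\end{proof}

\begin{proof}[of Theorem~\ref{th:fixed}]
Set $v=AY$. If $g$ is a $1$-Lipschitz functional of $(Y,v)$, then \eqref{eq:split}, \eqref{eq:step} and Lemma~\ref{lem:fixed} give $t\le C\tau^\theta$. This proves the first assertion.

Now assume that $d\phi$ is Lipschitz, and let $g=u^TY$ with $\|u\|\le1$. Write $G=d\phi(v)$, so that $\|G\|\le\lambda$, and let $\ell$ be the solution to
\begin{align*}
\ell=G^T(u+A^T\ell).
\end{align*}
It is bounded by $O(1)$. Its increments are at most $\lambda$ times those of $A^T\ell$ plus $C$ times those of $v$. Hence $\en\ell\le C\tau^\theta+\varrho\en\ell+C\en v$, and so $\en\ell\le C\tau^\theta$. Taylor's formula gives
\begin{align*}
Y_1-Y_0=G_0\big(A_0(Y_1-Y_0)+(A_1-A_0)Y_1\big)+O(\|v_1-v_0\|^2).
\end{align*}
Taking the scalar product with $u+A_0^T\ell_0$, we obtain
\begin{align*}
g_1-g_0=\ell_0^T(A_1-A_0)Y_1+O(\|v_1-v_0\|^2).
\end{align*}
By \eqref{eq:split}, \eqref{eq:step} and Lemma~\ref{lem:cross}, $t\le C\tau^{2\theta}$. \qed
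\end{proof}

\begin{remark}
A bounded number of iterations loses much less than the fixed point. Let $y^j=\phi_j(Ay^{j-1})$ for $1\le j\le j_0=O(1)$. Assume that $y^0$ and the $\phi_j$ are deterministic, and that $\|y^0\|$, $\|\phi_j(0)\|$ and the Lipschitz constants are $O(1)$. For a small constant $\delta$, the vector $(\delta^jy^j)_{0\le j\le j_0}$ solves an equation $z=\phi(Dz)$, where $D=\mathrm{Diag}(A,\ldots,A)$ and $\phi$ is $O(\delta)$-Lipschitz. Therefore $y^{j_0}\,|\,\mathcal A\propto\mathcal E_{q/\theta}(\sigma^\theta)$ for every $\theta<1/2$.
\end{remark}

\subsection{A contraction for the primal and dual solutions}

To reach the optimal exponent, we apply forward--backward splitting to the primal and dual variables together.

\begin{proof}[of Theorem~\ref{th:convex}]
Let $W=\nabla H(A^TY)$ and $z=(Y,W/\sqrt\beta)$. The convex conjugate $H^*$ is $1/\beta$-strongly convex, so $G(y,x)\equiv\rho(y)+H^*(\sqrt\beta x)$ is $1$-strongly convex. The optimality conditions read
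\begin{align}\label{eq:K}
0\in\partial G(z)+\sqrt\beta\,Kz,\qquad K\equiv\begin{pmatrix}0&A\\-A^T&0\end{pmatrix}.
\end{align}
Equivalently, $z=\phi(Dz)$ with
\begin{align*}
D=\frac{\sqrt\beta\,I-K}{\sqrt{1+\beta}},\qquad
\phi(v)=(\beta I+\partial G)^{-1}\big(\sqrt{\beta(1+\beta)}\,v\big).
\end{align*}
Since $K$ is skew-symmetric, $\|D\|\le1$ on $\mathbb B$, and $D$ is admissible for every $\tau$-chain. The map $(\beta I+\partial G)^{-1}$ is $1/(1+\beta)$-Lipschitz. Hence $\phi$ is $\lambda$-Lipschitz with $\lambda=\sqrt{1-1/\kappa}$, and $\theta_\lambda=\vartheta_\kappa$.

The minimizer $z_*=(\mathrm{argmin}\,\rho,\nabla H(0)/\sqrt\beta)$ of $G$ satisfies $(\beta I+\partial G)^{-1}(\beta z_*)=z_*$. Thus $\|\phi(0)\|\le2\|z_*\|\le O(1)$. Lemma~\ref{lem:fixed} and Proposition~\ref{pro:key} now bound $\en Y$, $\en W$ and $\en{A^TY}$ by $C\tau^\theta$. The first assertion follows as before.

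The pair $(Y,W)$ is a saddle point of $y^TAw+\rho(y)-H^*(w)$, with value $V$. Evaluating this function at $(Y_0,W_1)$ for the matrices $A_1$ and $A_0$ gives
\begin{align}\label{eq:saddle}
V_1-V_0\le Y_0^T(A_1-A_0)W_1 .
\end{align}
This holds for any two matrices of $\mathbb B$, so $V$ is $O(1)$-Lipschitz there for the spectral norm. We conclude with \eqref{eq:split} and Lemmas~\ref{lem:cross} and~\ref{lem:chain}. \qed
\end{proof}

\subsection{Without strong convexity}

\begin{proof}[of Theorem~\ref{th:game}]
The function $V$ is $1$-Lipschitz for the spectral norm. Suppose that a $\tau$-chain splits it by $t$, so that $t\le2$. We show that $\tau\ge e^{-C/t}$, for which we may assume $0<\tau\le e^{-2}$. Take $s=1/\log(1/\tau)$ and $\varepsilon=\sqrt\tau$. Then $\varepsilon\le Cs^2$ and $(1-r)^s\le e^{-1/2}$.

By the minimax theorem, each state $a$ has a saddle point $(y(a),w(a))$. As in \eqref{eq:saddle},
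\begin{align*}
y(a)^T(a'-a)w(a')\ge t\qquad\text{for }a\in S,\ a'\in T .
\end{align*}
Define $z=(y,0)$ on $S$ and $z=(0,w)$ on $T$, and let $K$ be as in \eqref{eq:K}. Then $z^TKz=0$. The quantity $(Kz(a')-Kz(a))^T(z(a')-z(a))$ vanishes when $a$ and $a'$ lie in the same part. It equals $-y(a)^T(a'-a)w(a')$ when $a\in S$ and $a'\in T$. By \eqref{eq:energy},
\begin{align*}
-[Kz,z]\ge\frac t2\sum_{k\text{ odd}}c_kr^k=\frac t4\big((1+r)^s-(1-r)^s\big)\ge ct .
\end{align*}
On the other hand, $(I-sK)/\sqrt{1+s^2}$ is admissible, so Proposition~\ref{pro:key} gives
\begin{align*}
[z,z]-s[Kz,z]\le\frac{(1+\varepsilon)\sqrt{1+s^2}}{\cos(\pi s/2)}[z,z]\le(1+Cs^2)[z,z].
\end{align*}
Since $[z,z]\le\|M\|\le2$, we get $t\le Cs$, as required. Lemma~\ref{lem:chain} yields the tail bound. For the expectation, apply it with $t$ a large constant multiple of $1/\log(1/\sigma)$, and use $|V-m|\le2$ on $\mathcal A$. \qed
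\end{proof}

\section{Optimality of the exponents}\label{sec:lower}

Each example is a fair mixture of two laws that convex functionals cannot tell apart. In this section $n$ is large and even. The symbol $\iota$ denotes a positive quantity bounded by $n^{-1/2}\log^Cn$, which may change from line to line.

\subsection{Comparing random matrices through convex functionals}

A \emph{complex structure} on a Euclidean space of even dimension is an operator that is both orthogonal and skew-symmetric. The orthogonal group acts transitively on complex structures by conjugation, which defines their uniform law.

A \emph{model} is a triple $(J,e,x)$ in an even dimension $k\le C\log^2n$. Here $J\in\M_{k,k}$ is skew-symmetric with $\|J\|\le1$, and $e,x\in\R^k$ with $\|e\|\le1$. We attach to it the following random objects:
\begin{itemize}
\item a matrix $G\in\M_{n,k}$ with independent rows, of density $v\mapsto1+\frac12\sin(x^Tv)$ with respect to $\mathcal N(0,I_k)$;
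\item the matrix $U\in\M_{n,k}$ obtained by Gram--Schmidt orthonormalization of the columns of $G$;
\item given $G$, a uniform complex structure $\Lambda$ on the orthogonal complement of the range of $U$, extended by zero on that range;
\item the matrix $Z\equiv(K,b)\in\M_{n,n+1}$, where $K\equiv UJU^T+\Lambda$ and $b\equiv Ue$.
\end{itemize}
Thus $K$ is skew-symmetric, $\|K\|\le1$, $\|b\|\le1$ and $KU=UJ$. Fix a convex $1$-Lipschitz functional $f$ on $\M_{n,n+1}$, and set $F(J,e,x)\equiv\E f(Z)$. All bounds below are uniform in $f$. The following routine facts are proved in the appendix.

\begin{lemma}\label{lem:model}
For every model:
\begin{enumerate}
\item[(a)] $\PP(\|U-G/\sqrt n\|_F\ge t)\le2e^{-(t/\iota)^2}$ for all $t>0$;
\item[(b)] $\bar f(U)\equiv\E[f(Z)\,|\,U]$ is a $9$-Lipschitz function of $U$;
\item[(c)] $\PP(|f(Z)-F(J,e,x)|\ge t)\le2e^{-(t/\iota)^2}$ for all $t>0$;
\item[(d)] $|F(O^TJO,O^Te,O^Tx)-F(J,e,x)|\le\iota$ for every orthogonal $O$.
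\end{enumerate}
\end{lemma}

By (c), if the values of $F$ for two models differ by at most $\iota$ for every $f$, then their fair mixture satisfies $Z\propto_c\mathcal E_2(\iota)$. The next lemma compares a model with its compressions. Adding directions to a model is almost a martingale step, and a direct summand orthogonal to $e$ can be absorbed into $\Lambda$.

\begin{lemma}\label{lem:compress}
Let $(\tilde J,\tilde e,\tilde x)$ be a model of dimension $2k$, with $k$ even, and let $E\in\M_{2k,k}$ satisfy $E^TE=I_k$. Assume that the distance $\xi$ from $\tilde x$ to the range of $E$ satisfies either $\xi=0$ or $\xi^2\ge6\log n$. Set $x=E^T\tilde x$ in the first case and $x=0$ in the second. With $J=E^T\tilde JE$ and $e=E^T\tilde e$,
\begin{align*}
F(J,e,x)\le F(\tilde J,\tilde e,\tilde x)+\iota .
\end{align*}
If the range of $E$ is stable under $\tilde J$ and contains $\tilde e$, then also $F(\tilde J,\tilde e,\tilde x)\le F(J,e,x)+\iota$.
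\end{lemma}

\begin{proof}
By Lemma~\ref{lem:model}(d), we may assume that $E$ is the inclusion of the first $k$ coordinates and that $\tilde x=(x',\xi,0,\ldots,0)$. Let $\tilde G,\tilde U,\tilde\Lambda,\tilde Z$ be the objects attached to the large model. Denote by $G$ the first $k$ columns of $\tilde G$ and by $g$ the next one. Write $\tilde U=(U,W)$ with $W=(w_1,\ldots,w_k)$. For a fixed complex structure $B$ on $\R^k$, set
\begin{align*}
\Lambda=WBW^T+\tilde\Lambda,\qquad Z=(UJU^T+\Lambda,\,Ue).
\end{align*}

The last $k-1$ columns of $\tilde G$ are standard Gaussian and independent of $(G,g)$. Given $(G,g)$, the law of $(W,\tilde\Lambda)$ is therefore invariant under the group $\mathcal O$ of orthogonal matrices that fix $w_1$ and the columns of $U$. Every complex structure on the complement of the range of $U$ takes its canonical form in some orthonormal basis starting with $w_1$. Hence $\mathcal O$ acts transitively on these structures, and $\Lambda$ is uniform given $(G,g)$.

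The rows of $G$ have density $1+\frac12e^{-\xi^2/2}\sin(x'^Tv)$ with respect to $\mathcal N(0,I_k)$. So $G$ has the law prescribed by $(J,e,x)$, exactly in the first case and up to $n^{-2}$ in total variation in the second. The oscillation of $\bar f$ is at most $18\sqrt k$, and therefore
\begin{align}\label{eq:same}
|\E f(Z)-F(J,e,x)|\le\iota .
\end{align}

Under the hypothesis of the second assertion, $\tilde J=J\oplus B'$ and $\tilde e=(e,0)$. The canonical form of the skew-symmetric contraction $B'$ shows that it is a convex combination of complex structures $B$. Then $\tilde Z$ is the same combination of the corresponding matrices $Z$. Convexity of $f$ and \eqref{eq:same} prove this assertion.

For the first assertion, choose $B$ so that $\Lambda w_1=w_2$. Let $\E'$ be the conditional expectation given $(G,\Lambda)$. We claim that, for every $j$,
\begin{align}\label{eq:fresh}
\E\|\E'w_j\|\le\iota\qquad\text{and}\qquad\E\|\E'[w_jw_j^T]\|_F\le\iota .
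\end{align}
Given $G$, the vector $g$ is independent of $\Lambda$ and has independent coordinates. Each has a density at most three times the Gaussian one, and a mean of modulus at most $\xi e^{-\xi^2/2}\le1/n$. Thus $\|\E'g\|\le n^{-1/2}$ and $\|\E'[gg^T]\|\le C$. This gives \eqref{eq:fresh} for $g/\sqrt n$, then for $w_1$ by Lemma~\ref{lem:model}(a), and then for $w_2=\Lambda w_1$.

Given $(G,g,\Lambda)$, the law of $W$ is invariant under the stabilizer of $\Lambda$ in $\mathcal O$. This is the unitary group of the orthogonal complement of $U,w_1,w_2$. For $j\ge3$, the vector $w_j$ is therefore uniform on the sphere of that complement, and \eqref{eq:fresh} follows.

The Cauchy--Schwarz inequality, applied with a conditionally independent copy of $W$, gives
\begin{align*}
\|\E'[w_iw_j^T]\|_F^2\le\|\E'[w_iw_i^T]\|_F\,\|\E'[w_jw_j^T]\|_F .
\end{align*}
The two blocks of $\tilde Z-Z$ are combinations of $O(k^2)$ terms $u_iw_j^T$, $w_ju_i^T$, $w_iw_j^T$ and $w_j$, where the $u_i$ are the columns of $U$. The coefficients are deterministic and bounded by $2$. Since $Z$ is a function of $(G,\Lambda)$, we get $\E\|\E'\tilde Z-Z\|_F\le\iota$. By Jensen's inequality,
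\begin{align*}
\E f(Z)\le\E f(\E'\tilde Z)+\iota\le\E f(\tilde Z)+\iota ,
\end{align*}
and \eqref{eq:same} concludes the proof. \qed
\end{proof}

\begin{proposition}\label{pro:order}
Let $(J,e,0)$ and $(J',e',0)$ be models of dimension $k$. Assume that a real matrix $P$ satisfies
\begin{align}\label{eq:morphism}
P^T(I\pm iJ')P\le I\pm iJ\qquad\text{and}\qquad\|P^Te'-e\|\le\iota .
\end{align}
Then $F(J,e,0)\le F(J',e',0)+\iota$. Moreover, for $x\in\R^k$,
\begin{align*}
\|x\|^2-\|Px\|^2\ge6\log n\quad&\Longrightarrow\quad F(J,e,x)\le F(J',e',0)+\iota,\\
\|x\|^2-\|P^Tx\|^2\ge6\log n\quad&\Longrightarrow\quad F(J,e,0)\le F(J',e',x)+\iota .
\end{align*}
\end{proposition}

\begin{proof}
Adding the two matrix inequalities gives $P^TP\le I$. At the cost of $\iota$, we may assume $e=P^Te'$. Let $R=(I-P^TP)^{1/2}$. Since $\pm i(J-P^TJ'P)\le R^2$, we can write $J-P^TJ'P=RBR$ with $B$ real, skew-symmetric and of norm at most one. Set
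\begin{align*}
\tilde J=J'\oplus B,\qquad\tilde e=(e',0),\qquad E=\begin{pmatrix}P\\R\end{pmatrix},\qquad E'=\begin{pmatrix}I_k\\0\end{pmatrix}.
\end{align*}
The compressions of $(\tilde J,\tilde e)$ by $E$ and by $E'$ are $(J,e)$ and $(J',e')$. Apply the first assertion of Lemma~\ref{lem:compress} to $E$ and the second one to $E'$. The three claims correspond to $\tilde x=0$, $\tilde x=Ex$ and $\tilde x=E'x$. \qed
\end{proof}

\subsection{Periodic and antiperiodic functions on a strip}

Let $L\equiv\frac1\pi\log n$. For $j\in\{0,1\}$, consider the functions
\begin{align*}
g(\zeta)=\sum_{\omega\in\frac\pi L(\mathbb Z+j/2)}\hat g(\omega)e^{i\omega\zeta}
\end{align*}
on the strip $|\mathrm{Im}\,\zeta|<1$. They satisfy $g(\zeta+2L)=(-1)^jg(\zeta)$. Let $\mathcal H_j$ be the Hilbert space of those for which
\begin{align*}
\|g\|^2\equiv2L\sum_\omega|\hat g(\omega)|^2\cosh2\omega<\infty ,
\end{align*}
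and let $J$ be the operator that multiplies $\hat g(\omega)$ by $-i\tanh2\omega$. By Parseval's identity,
\begin{align}\label{eq:boundary}
\langle g,(I\pm iJ)g\rangle=\int_{-L}^L|g(t\mp i)|^2\,dt .
\end{align}
Evaluation at $0$ is represented by the element $\epsilon_j\in\mathcal H_j$ with coefficients $(2L\cosh2\omega)^{-1}$. A Riemann sum shows that $\|\epsilon_j\|^2\to1/4$. For large $n$, evaluation at any real point therefore has norm at most one.

Let $\Pi$ be the projection on the frequencies $|\omega|\le\log n$. It commutes with $J$, has rank $O(\log^2n)$, and satisfies $\|\epsilon_j-\Pi\epsilon_j\|\le C/n$. Let $J_j$ be the restriction of $J$ to $\Pi\mathcal H_j$, and let $e_j\equiv\Pi\epsilon_j$. In an orthonormal basis of functions that are real on $\R$, the matrix $J_j$ is real and skew-symmetric and $e_j$ is real. Padding with zeros, we obtain two models $(J_0,e_0,0)$ and $(J_1,e_1,0)$ of the same even dimension.

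To compare them, we use the Blaschke product
\begin{align*}
\varphi(\zeta)\equiv\prod_{m\in2\mathbb Z+1}\mathrm{sign}(m)\tanh\Big(\frac\pi4(mL-\zeta)\Big).
\end{align*}
It is holomorphic for $|\mathrm{Im}\,\zeta|<2$, real on $\R$, and of modulus at most one for $|\mathrm{Im}\,\zeta|\le1$. It satisfies
\begin{align*}
\varphi(\zeta+2L)=-\varphi(\zeta),\qquad\varphi(L)=0,\qquad 0\le1-\varphi(0)\le Ce^{-\pi L/2}=Cn^{-1/2}.
\end{align*}
Consider the map $P:g\mapsto\Pi(\varphi g)$ from $\Pi\mathcal H_j$ to $\Pi\mathcal H_{1-j}$, extended by zero on the padding. By \eqref{eq:boundary}, it increases neither of the two forms $I\pm iJ$. Also,
\begin{align*}
\langle e_{1-j},Pg\rangle=\varphi(0)g(0)+O(\|g\|/n)=\langle e_j,g\rangle+O(\|g\|/\sqrt n).
\end{align*}
So \eqref{eq:morphism} holds in both directions. By Proposition~\ref{pro:order}, the fair mixture $Z^\circ=(K^\circ,b^\circ)$ of these two models satisfies $Z^\circ\propto_c\mathcal E_2(\iota)$.

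\begin{proposition}\label{pro:resolvent}
Let $\theta$ lie in a fixed compact subset of $(0,1/2)$, and let $\eta=\tan\pi\theta$. Let $\mathcal R(K)$ denote either $(\eta I+K)^{-1}$ or $\eta(\eta^2I-K^2)^{-1}$.
\begin{enumerate}
\item[(a)] The variable $b^{\circ T}\mathcal R(K^\circ)b^\circ$ has spread $cn^{-\theta}$.
\item[(b)] There are a fair mixture $(K,b)\propto_c\mathcal E_2(\iota)$ of two models and a $1$-Lipschitz functional $f_0$ such that $f_0(\mathcal R(K)b)$ has spread $cn^{-\theta/2}/\sqrt{\log n}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\gamma=\frac\pi2-\pi\theta$. The function $y_j\equiv(\eta I+J)^{-1}\epsilon_j$ has coefficients $\sin\gamma/(2L\cosh(2\omega-i\gamma))$. The Poisson summation formula gives, for real $t$,
\begin{align*}
y_j(t)=\sum_{m\in\mathbb Z}(-1)^{jm}h(t+2mL),
\end{align*}
where, after shifting the line of integration by $i\gamma/2$,
\begin{align*}
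h(t)=\frac{\sin\gamma}{2\pi}\int_\R\frac{e^{i\omega t}\,d\omega}{\cosh(2\omega-i\gamma)}=\frac{\sin\gamma}4\,\frac{e^{-\gamma t/2}}{\cosh(\pi t/4)} .
\end{align*}
The function $h$ is positive, and $h(-t)\ge ce^{-\pi\theta t/2}$ for $t\ge0$. Hence
\begin{align}\label{eq:gaps}
y_0(0)-y_1(0)\ge2h(-2L)\ge cn^{-\theta},\qquad y_0(L)\ge h(-L)\ge cn^{-\theta/2}.
\end{align}
For the second choice of $\mathcal R$, the function $\mathcal R(J)\epsilon_j$ is $\frac12(y_j(\zeta)+y_j(-\zeta))$. Since $y_0(-L)=y_0(L)$, it also satisfies \eqref{eq:gaps}. Applying $\Pi$ changes these values by $O(1/n)$.

In the model $(J_j,e_j,0)$ we have $b^T\mathcal R(K)b=e_j^T\mathcal R(J_j)e_j=y_j(0)+O(1/n)$. This proves (a).

For (b), let $v=\mathcal R(J_0)e_0$ and $\delta=v(L)\ge cn^{-\theta/2}$. The map $P_0:g\mapsto\Pi(\varphi^2g)$ satisfies \eqref{eq:morphism} from $(J_0,e_0)$ to itself. By convexity, so does $P\equiv(I+P_0)/2$. The function $\varphi^2v$ vanishes at $L$ and has norm at most $\|v\|$. Since evaluation at $L$ has norm at most one,
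\begin{align*}
v^TP_0v=\langle v,\varphi^2v\rangle\le\|v\|\sqrt{\|v\|^2-\delta^2}\le\|v\|^2-\frac{\delta^2}2 .
\end{align*}
It follows that both $\|Pv\|^2$ and $\|P^Tv\|^2$ are at most $\|v\|^2-\delta^2/4$. Set $N=\sqrt{24\log n}/\delta$ and $x=Nv$. Proposition~\ref{pro:order} gives
\begin{align*}
|F(J_0,e_0,x)-F(J_0,e_0,0)|\le\iota ,
\end{align*}
so the fair mixture of these two models is convexly concentrated as claimed.

In both models $\mathcal R(K)b=Uv$. Consider the $1$-Lipschitz functional
\begin{align*}
f_0(y)=\frac1{Nn}\sum_{i=1}^n\sin(N\sqrt n\,y_i).
\end{align*}
By Lemma~\ref{lem:model}(a), with probability tending to one, $f_0(Uv)$ is within $\iota$ of $\frac1{Nn}\sum_i\sin(x^TG_i)$, where the $G_i$ are the rows of $G$. The summands are independent and bounded. Their mean is $0$ in the model $(J_0,e_0,0)$, and $\frac14(1-e^{-2\|x\|^2})\ge\frac15$ in the model $(J_0,e_0,x)$. Since $\iota=o(1/N)$, the variable $f_0(Uv)$ has spread $1/(20N)$. \qed
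\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

Every matrix $A$ below is an $O(1)$-Lipschitz affine function of a mixture $(K,b)\propto_c\mathcal E_2(\iota)$, so that $A\propto_c\mathcal E_2(\iota)$. Put $\varepsilon=1/\log n$.

\emph{Statements (i) and (ii).} Define $\theta$ by $\cos\pi\theta=(1-2\varepsilon)\lambda$, so that $\theta=\theta_\lambda+O(1/\log n)$. The matrix $D=\cos(\pi\theta)I-\sin(\pi\theta)K$ has norm at most one. For $y,v\in\R^n$ and $s,t\in\R$, set
\begin{align*}
A(y,s,t)=\big((1-2\varepsilon)Dy+\varepsilon sb,\ \varepsilon b^Ty\big),\qquad\phi(v,t)=(\lambda v,1,\lambda t).
\end{align*}
Then $\|A\|\le1$, the map $\phi$ is $\lambda$-Lipschitz, and $\|\phi(0)\|=1$. The fixed point is $Y=(y,1,\lambda\varepsilon b^Ty)$, with
\begin{align*}
y=\frac{\lambda\varepsilon}{\sin\pi\theta\cos\pi\theta}\,\big(\tan(\pi\theta)I+K\big)^{-1}b .
\end{align*}
Statements (i) and (ii) follow from parts (b) and (a) of Proposition~\ref{pro:resolvent}.

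\emph{Statements (iii) and (iv).} Take $A=((1-\varepsilon)K,\varepsilon b)$ and $H(v,t)=\frac\beta2\|v\|^2-t$. With $\eta=\beta^{-1/2}/(1-\varepsilon)$,
\begin{align*}
Y=\varepsilon\eta^2(\eta^2I-K^2)^{-1}b\qquad\text{and}\qquad V=-\frac\varepsilon2\,b^TY .
\end{align*}
Since $\frac1\pi\arctan\eta=\vartheta_\kappa+O(1/\log n)$, Proposition~\ref{pro:resolvent} applies again.

\emph{Statement (v).} The frequencies of $\mathcal H_1$ avoid zero, so $e_1=J_1d$ with
\begin{align*}
\|d\|^2\le\frac1{2L}\sum_{\omega\in\frac\pi L(\mathbb Z+1/2)}\frac1{\cosh2\omega\,\tanh^22\omega}\le C_1L .
\end{align*}
Let $\delta=1/(2\sqrt{C_1L})$ and $A=Z^\circ/2$. Take the unit ball for $\mathcal Y$, and $\mathcal W=\{(w,\delta):\|w\|\le1/2\}$. Then
\begin{align*}
2V=\min_{\|y\|\le1}\ \tfrac12\|K^{\circ T}y\|+\delta\,b^{\circ T}y .
\end{align*}
In the model $(J_1,e_1,0)$ we have $b=KUd$, and hence $V=0$. In the model $(J_0,e_0,0)$, the constant function $g=(2L)^{-1/2}$ is a unit vector of $\ker J_0$, and $e_0^Tg=(2L)^{-1/2}$. The choice $y=-Ug$ gives $V\le-c/L$.

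\emph{Statement (vi).} In dimension $k=2$, take the models $(0,0,0)$ and $(B,0,0)$, where $B$ is a complex structure. The matrix $P=0$ satisfies \eqref{eq:morphism} in both directions. The matrix $A=K$ is singular in the first model and orthogonal in the second. \qed

\appendix
\section{Concentration within one model}

We prove Lemma~\ref{lem:model}. We use two classical concentration results.
\begin{itemize}
\item A Haar matrix on $SO(d)$ is $\propto\mathcal E_2(d^{-1/2})$ \citep[Chapter~5]{M19}.
\item A matrix with independent rows, whose densities with respect to the standard Gaussian law lie in $[\frac12,\frac32]$, is $\propto\mathcal E_2(1)$. This follows from the stability of the logarithmic Sobolev inequality under bounded perturbations and products \citep[Chapter~5]{Le01}.
\end{itemize}

(a) The rows of $G$ are sub-Gaussian. Since the sine is odd, their second moment matrix is $I_k$. Let $\Delta=\|G^TG/n-I_k\|_F$. Bernstein's inequality, applied to each entry, gives
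\begin{align*}
\PP\big(\min(\Delta,\sqrt\Delta)\ge t\big)\le2k^2e^{-cnt^2/k^2}.
\end{align*}
Write $G/\sqrt n=UR$, where $R$ is the Cholesky factor of $\Sigma=G^TG/n$. Differentiating $\Sigma=R^TR$ gives $\|dR\|_F\le\|R\|\,\|R^{-1}\|^2\|d\Sigma\|_F$. Thus $\|R-I_k\|_F\le C\Delta$ when $\Delta\le1/2$. Otherwise $\|R-I_k\|_F\le C\sqrt{k\Delta}$. As $\|U-G/\sqrt n\|_F=\|R-I_k\|_F$ and $k\le C\log^2n$, this proves (a).

(b) Given two matrices $U,U'$ with orthonormal columns, set
\begin{align*}
X=U'U^T+(I-U'U'^T)(I-UU^T).
\end{align*}
Then $X-I=(U'-U)U^T-U'(U'-U)^T(I-UU^T)$, so $\|X-I\|_F\le2\|U-U'\|_F$. The matrix $X$ sends $U$ to $U'$, and the complement of the range of $U$ into that of $U'$. It therefore has an orthogonal polar factor $O$ with $OU=U'$. A polar factor is a nearest orthogonal matrix, whence $\|O-I\|_F\le4\|U-U'\|_F$. If $(K,b)$ has the conditional law given $U$, then $(OKO^T,Ob)$ has the conditional law given $U'$. These two matrices are at distance at most $9\|U-U'\|_F$.

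(c) Given $U$, write $\Lambda=O\Lambda_0O^T$. Here $O$ is Haar distributed on the orthogonal group in dimension $d=n-k$, and $\Lambda_0$ is a direct sum of $d/2$ plane rotations of angle $\pi/2$. On each of the two components of the group, $f(Z)$ concentrates around its mean on the scale $n^{-1/2}$.

Changing the sign of one block of $\Lambda_0$ amounts to passing to the other component. The average of these $d/2$ modifications is $(1-4/d)\Lambda_0$, which lies at distance $4/\sqrt d$ from $\Lambda_0$. By convexity of $f$, the two means differ by at most $4/\sqrt d$. So $f(Z)-\bar f(U)$ is sub-Gaussian on the scale $n^{-1/2}$.

Extend $\bar f$ to a $9$-Lipschitz function on $\M_{n,k}$. Then $\bar f(G/\sqrt n)$ concentrates on the scale $n^{-1/2}$, and (a) controls $\bar f(U)-\bar f(G/\sqrt n)$. Adding the three terms proves (c).

(d) The matrix $GO$ has the law prescribed by the rotated model. By (a), its orthonormalization is within $\iota$ of $UO$ in expectation. Using $UO$ in the rotated model reproduces the law of $Z$, and (b) concludes. \qed

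\begin{thebibliography}{99}

\bibitem[Adamczak(2015)]{A15}
Adamczak, R., 2015. A note on the Hanson--Wright inequality for random vectors with dependencies. Electron. Commun. Probab. 20, no. 72.

\bibitem[Ameur(2003)]{Am03}
Ameur, Y., 2003. The Calder\'on problem for Hilbert couples. Ark. Mat. 41, 203--231.

\bibitem[Cepedello Boiso(1998)]{C98}
Cepedello Boiso, M., 1998. Approximation of Lipschitz functions by $\Delta$-convex functions in Banach spaces. Israel J. Math. 106, 269--284.

\bibitem[Davidson and Kennedy(2019)]{DK19}
Davidson, K.R., Kennedy, M., 2019. Noncommutative Choquet theory. arXiv:1905.08436.

\bibitem[Gozlan et~al.(2017)]{GRST17}
Gozlan, N., Roberto, C., Samson, P.-M., Tetali, P., 2017. Kantorovich duality for general transport costs and applications. J. Funct. Anal. 273, 3327--3405.

\bibitem[Guionnet and Zeitouni(2000)]{GZ00}
Guionnet, A., Zeitouni, O., 2000. Concentration of the spectral measure for large matrices. Electron. Commun. Probab. 5, 119--136.

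\bibitem[Kato(1961)]{K61}
Kato, T., 1961. Fractional powers of dissipative operators. J. Math. Soc. Japan 13, 246--274.

\bibitem[Ledoux(2001)]{Le01}
Ledoux, M., 2001. The Concentration of Measure Phenomenon. American Mathematical Society.

\bibitem[Louart(2020)]{L20}
Louart, C., 2020. A concentration of measure framework to study convex problems and other implicit formulation problems in machine learning. arXiv:2010.09877.

\bibitem[Louart(2022)]{L22}
Louart, C., 2022. Sharp bounds for the concentration of the resolvent in convex concentration settings. arXiv:2201.00284.

\bibitem[Louart(2026)]{L26}
Louart, C., 2026. A central limit theorem for regularized M-estimators. arXiv:2608.15034.

\bibitem[Meckes(2019)]{M19}
Meckes, E.S., 2019. The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press.

\bibitem[Meckes and Szarek(2012)]{MS12}
Meckes, M.W., Szarek, S.J., 2012. Concentration for noncommutative polynomials in random matrices. Proc. Amer. Math. Soc. 140, 1803--1813.

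\bibitem[Pichorides(1972)]{P72}
Pichorides, S.K., 1972. On the best values of the constants in the theorems of M.~Riesz, Zygmund and Kolmogorov. Studia Math. 44, 165--179.

\bibitem[Samson(2000)]{S00}
Samson, P.-M., 2000. Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes. Ann. Probab. 28, 416--461.

\bibitem[Talagrand(1995)]{T95}
Talagrand, M., 1995. Concentration of measure and isoperimetric inequalities in product spaces. Publ. Math. IH\'ES 81, 73--205.

\bibitem[Yaakoubi et~al.(2026)]{Y26}
Yaakoubi, C., Louart, C., Tiomoko, M., Liao, Z., 2026. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.

\end{thebibliography}
\end{document}
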